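# Capacity Bounded Privacy Gains Nearly √d in Accuracy Against Every Class of Polynomial Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

Capacity bounded differential privacy, introduced by Chaudhuri, Imola and Machanavajjhala, protects individuals only against adversaries from a fixed function class. We ask how much accuracy this restriction can buy for queries with values in $\mathbb R^d$. Once the class contains the affine functions, the Euclidean error at Rényi order two can improve by a factor of at most $O(\sqrt d)$. We show that far stronger adversaries barely lower this ceiling. For *every* class of VC dimension $V\ge d$, there is a query on which capacity bounded privacy beats all differentially private mechanisms by a factor $\sqrt d\,e^{-O(\sqrt{\log V})}$. The factor is $d^{1/2-o(1)}$ whenever $V=d^{o(\log d)}$, which covers neural networks and circuits of polynomial size. The result needs no complexity assumption, and holds for the restricted KL and Rényi divergences.

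## 1 Introduction

Differential privacy [7] requires that no test of an algorithm's output reveal much about one person. For high-dimensional outputs this is expensive, and it is natural to hope that defending against fewer tests would allow more accurate answers.

Two relaxations follow this idea. Capacity bounded differential privacy [5] draws the tests from a class $\mathcal H$. Its authors show that the Laplace, Gaussian and Matrix mechanisms have better privacy parameters against linear adversaries, and they propose designing mechanisms for kernel and neural network adversaries. Their comparisons fix the mechanism, so they do not rule out a differentially private mechanism that does equally well. Computational differential privacy [14] allows all efficient tests. For Euclidean error it gives essentially no gain in constant dimension [12] or logarithmic dimension [4]. Ghazi et al. [10] separate it from differential privacy under strong cryptographic assumptions, using a task whose output is a circuit.

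These results leave open the possibility that a rich enough class, such as all networks of polynomial size, forces the same mean squared error as differential privacy. In this paper we show that no class of polynomial capacity does so. For each such class we construct a query that can be answered with error $1$ under capacity bounded privacy, but needs error $d^{1/2-o(1)}$ under differential privacy, even with $\delta=1/4$. A short argument shows that the exponent $1/2$ cannot be exceeded even against linear adversaries. We know of no earlier separation for Euclidean error that holds against all circuits of polynomial size, even with an inefficient curator.

The example measures the power of the definition and is not a practical algorithm. The query is nonlinear and depends on $\mathcal H$. A dataset has polynomially many records, but each record is very long. In particular, we do not obtain a separation with a polynomial-time curator.

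The main difficulty is that an accurate answer cannot be encrypted, since it must lie close to the true value. We let the dataset describe a low-degree polynomial and a point, and release the polynomial's value at a noisy version of the point. Neighboring datasets have polynomials that agree to high order at the point. Their difference is spread over so many coefficients that a bounded adversary cannot see it. As the point moves, however, these hidden changes accumulate in the value being released. They do so independently in all $d$ coordinates, and this defeats every differentially private mechanism.

## 2 Preliminaries

### 2.1 Privacy

A dataset is an element of $\mathcal X^n$, with $\mathcal X$ finite. Two datasets are *neighbors* if they differ in one record. A mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\Pr[M(D)\in A]\le e^\epsilon\Pr[M(D')\in A]+\delta$ for all neighbors $D,D'$ and all events $A$. The *error* of $M$ on a query $F:\mathcal X^n\to\mathbb R^d$ is
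$$\max_D\big(\mathbb E\|M(D)-F(D)\|^2\big)^{1/2},$$
where the norm is Euclidean.

### 2.2 Restricted Divergences

For a convex $f$ with $f(1)=0$ and Fenchel conjugate $f^*$, put
$$\mathcal D_f^{\mathcal H}(P,Q)=\sup_{h\in\mathcal H}\ \mathbb E_P[h]-\mathbb E_Q[f^*(h)].$$
The supremum is over those $h$ for which both expectations are finite. The restricted KL divergence uses $f(t)=t\ln t$. The restricted Rényi divergence of order $\alpha>1$ is
$$\frac1{\alpha-1}\ln\big(1+\alpha(\alpha-1)\mathcal D_f^{\mathcal H}(P,Q)\big),\qquad f(t)=\frac{|t|^\alpha-1}{\alpha(\alpha-1)}.$$

**Definition 1 (Capacity Bounded Privacy [5]).** A mechanism $M$ is $(\mathcal H,\Gamma)$-capacity bounded private with parameter $\epsilon$ if the $\mathcal H$-restricted $\Gamma$-divergence between $M(D)$ and $M(D')$ is at most $\epsilon$ for all neighbors $D,D'$.

Taking $\Gamma$ to be a Rényi divergence and $\mathcal H$ to be all functions gives Rényi differential privacy [13].

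## 3 Accuracy under Capacity Bounded Privacy

We measure capacity by the rate of uniform convergence. For a function $h$ and reals $t<t'\le t+1$, define the *slice* $h_{t,t'}=\min(\max(h,t),t')-t$. We make the usual assumption that functions and suprema over the class are measurable.

**Definition 2 (Capacity).** A class $\mathcal H$ of real functions on $\mathbb R^d$ has capacity at most $V$ if, for every distribution $P$, every $m$, and independent $Y_1,\dots,Y_m\sim P$,
$$\mathbb E\sup_{h,t,t'}\Big|\frac1m\sum_{j=1}^m h_{t,t'}(Y_j)-\mathbb E_P[h_{t,t'}]\Big|\le\sqrt{V/m}.$$

**Function Classes.** A slice is an integral of indicators of the sets $\{h>u\}$ over an interval of length at most one. If these sets have VC dimension $V$, the capacity is therefore $O(V)$ [15, Theorem 8.3.23]. The functions need not be bounded. Table 1 lists examples. Its last row follows instead from symmetrization and contraction [2].

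| Adversary class | Capacity |
|---|---|
| Polynomials of degree $j$ | $O((d+1)^j)$ |
| ReLU networks on a fixed architecture with $w$ parameters, any depth [11] | $O(w^2)$ |
| Boolean circuits of size $w$ reading a fixed $w$-bit encoding of the output | $O(w\log w)$ |
| Ball of radius $w\ge1$ in an RKHS with kernel bounded by $1$ | $O(w^2)$ |

*Table 1: Classes to which Theorem 2 applies.*

**A Ceiling.** We first record how large the gain could possibly be. As in [12], the argument adds fresh noise to a statistic that privacy forces to be stable.

**Theorem 1.** Let $\mathcal H$ contain the affine functions, and let $0<\epsilon\le1$. Suppose $F$ has a mechanism with error at most $E>0$ that is capacity bounded private against $\mathcal H$ at Rényi order $2$ with parameter $\epsilon$. Then $F$ has a $(2,\epsilon)$-Rényi differentially private mechanism with error at most $\sqrt{2d+1}\,E$.

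**Our Result.** Every class of moderate capacity nearly reaches this ceiling.

**Theorem 2 (Main Theorem).** For each $\alpha\ge2$ there is a constant $C$ with the following property. Let $0<\epsilon\le1\le\epsilon'$ and $V\ge d\ge2$. Put $\Lambda=\epsilon'+\ln(1/\epsilon)$, and suppose that
$$L:=\sqrt d\,\exp\big(-C\sqrt{\Lambda\ln V}\big)\ge1 .$$
For every class $\mathcal H$ of capacity at most $V$, there are $n\le d^5$, a finite set $\mathcal X$, a query $F:\mathcal X^n\to\mathbb R^d$ and a mechanism $M$ such that:

1. $M$ is $(\mathcal H,\Gamma)$-capacity bounded private with parameter $\epsilon$, for $\Gamma$ the KL divergence or any Rényi divergence of order in $(1,\alpha]$. Moreover, every $\{0,1\}$-valued $h\in\mathcal H$ satisfies $\mathbb E\,h(M(D))\le e^\epsilon\,\mathbb E\,h(M(D'))+1/V$ for all neighbors.
2. $M$ has error at most $1$ on $F$.
3. For every $(\epsilon',1/4)$-differentially private $M'$, some dataset $D$ has $\Pr[\|M'(D)-F(D)\|>L]>1/2$.

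For $V=d^{O(1)}$, we have $L=d^{1/2-o(1)}$ even when $\epsilon=d^{-o(1)}$ and $\epsilon'=o(\log d)$. So the gap survives giving the differentially private mechanism a much larger budget. With constant $\epsilon,\epsilon'$ we may also take all circuits of size $d^{\ln\ln d}$. This gives one sequence of mechanisms that is private against all circuits of polynomial size, with negligible additive slack.

To compare the two theorems, fix $\epsilon\in(0,1]$ and Rényi order $2$. For a query, divide the optimal error under Rényi differential privacy by the optimal error under capacity bounded privacy. Let $\operatorname{gain}(\mathcal H)$ be the supremum of this ratio over queries for which the denominator is positive.

**Corollary 1.** If $\mathcal H$ contains the affine functions and has capacity $d^{o(\log d)}$, then $\operatorname{gain}(\mathcal H)=d^{1/2-o(1)}$.

The proofs of Theorem 1 and Corollary 1 are in Appendix A. The next three sections establish Theorem 2.

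## 4 The Construction and its Properties

**Parameters.** We choose $C_0$ large in terms of $\alpha$, and then $C$ large in terms of $C_0$. In the rest of the paper, constants in $O(\cdot)$ are absolute. Set
$$\ell=\sqrt{\Lambda\ln V},\qquad r=\lceil\ell/\Lambda\rceil,\qquad k=2r+1,\qquad N=\lceil e^{C_0\ell}\rceil,$$
$$\kappa=\lfloor Ne^{-\epsilon'}/32\rfloor,\qquad J=\Big\lfloor\frac d{4\kappa\ln N}\Big\rfloor,\qquad T=J\kappa,\qquad \rho=d^4,$$
$$\eta=\frac\epsilon{100},\qquad\gamma=\frac\epsilon{4\alpha},\qquad\delta=V^{-\alpha-2},\qquad\Delta=4\sqrt{kd}\,\eta^{-k},\qquad\sigma^2=\frac J{2\kappa(4N/\kappa)^k}.$$

The hypothesis $L\ge1$ gives $2C\ell\le\ln d\le\ln V$, and hence $\ell\ge2C\Lambda$. Thus $d$ is large, and we may assume that each factor $e^{O(C_0\ell)}$ below is at most $d^{1/100}$. We also have $k\Lambda\le6\ell$, $r\ell\ge\ln V$ and $\kappa\ge2k$. It follows that $\eta^{-k}$ and $(4N/\kappa)^k$ are $e^{O(\ell)}$. Therefore $\Delta=\sqrt d\,e^{O(\ell)}$ and $\sigma\ge\sqrt d\,e^{-O(C_0\ell)}$, so
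$$\sigma\sqrt d/8\ \ge\ 5\Delta L.\tag{1}$$

Our *tests* are the $[0,1]$-valued functions $\tau=h_{t,t+\gamma}/\gamma$ with $h\in\mathcal H$ and $t\in\mathbb R$. Put $\operatorname{adv}(P,Q)=\sup_\tau|\mathbb E_P\tau-\mathbb E_Q\tau|$. Write $P\preceq_{a,b}Q$ if
$$\mathbb E_P\tau\le e^a(\mathbb E_Q\tau+b)\quad\text{for every test }\tau.$$
This relation is preserved by mixtures, and its parameters $a,b\ge0$ add along chains.

**States and Moves.** Let $\mathcal P$ be the space of multilinear polynomials $q(z)=\sum_S\hat q(S)z^S$ of degree at most $k$ in $N$ variables. Give it the Hilbert norm
$$\|q\|_{\mathcal P}^2=\frac{\hat q(\emptyset)^2}{d^2}+\sum_{S\ne\emptyset}\binom N{|S|}\hat q(S)^2 .$$
A standard Gaussian in $\mathcal P$ has independent coefficients. The constant term has variance $d^2$, and each positive degree has total variance $1$.

A *state* is a pair $x=(\theta,p)\in\{\pm1\}^N\times\mathcal P^d$. Its *value* is $\mu(x)=p(\theta)\in\mathbb R^d$. A *random state* has $\theta$ uniform and $p$ an independent standard Gaussian.

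Let $\theta^i$ be $\theta$ with bit $i$ flipped. Let $\Pi_{\theta,i}$ be the orthogonal projection of $\mathcal P$ onto the polynomials that vanish at every cube point within Hamming distance $r-1$ of $\theta$ or of $\theta^i$. It acts on $\mathcal P^d$ coordinatewise. *Move $i$* sends
$$(\theta,p)\ \longmapsto\ \big(\theta^i,\ p-\Pi_{\theta,i}\,p+\Pi_{\theta,i}\,\zeta\big),$$
where $\zeta$ is a fresh standard Gaussian. Since $\Pi_{\theta,i}=\Pi_{\theta^i,i}$, each move is reversible with respect to the law of a random state.

To release the value of a state, apply randomized response [16]: draw independent signs $g_i$ with $\mathbb Eg_i=\eta\theta_i$. For a scale $s\in[0,1]$, let $P_{x,s}$ be the law of
$$s\cdot p(g/\eta)+\mathcal N(0,I_d).$$
Flipping one bit of $\theta$ changes this law by a factor of at most $(1+\eta)/(1-\eta)\le e^{3\eta}$.

We need three properties, which are proved in Appendix B.

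**Invisibility.** The tests do not notice the change that a move makes to the polynomial.

**Lemma 1.** Let $(\theta,p)$ be a random state and $(\theta^i,p')$ the result of move $i$. For every $s\in[0,1]$,
$$\mathbb E\operatorname{adv}\big(P_{(\theta,p),s},P_{(\theta,p'),s}\big)\le V^{-C_0/20}.$$

**Drift.** Many moves nevertheless change the value by a large amount, even if they use only a small fraction of the $N$ bits. Call a word in $[N]^T$ *admissible* if consecutive letters differ and each of its $J$ consecutive blocks of length $\kappa$ has distinct letters.

**Lemma 2.** Apply the moves of an admissible word to a random state $x_0$, ending at $x_T$. Given $\theta_0$, the coordinates of $\mu(x_T)-\mu(x_0)$ are i.i.d. centered Gaussians of variance at least $\sigma^2$.

**A Finite Model.** Both properties can be made to hold throughout a finite graph. The proof uses the approximation of invariant processes on trees by finite graphs, due to Bowen [3] and Elek [8]. We include the short argument.

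**Lemma 3.** There is a finite connected simple graph $G$ of average degree at least $N/2$, with edges labeled by $[N]$ so that the labels at each vertex are distinct. Each vertex $u$ has a state $x_u=(\theta_u,p_u)$. With $\mu_u=\mu(x_u)$ and $P_{u,s}=P_{x_u,s}$, the following hold.

- **(a)** $\|\mu_u\|\le3d^{3/2}$, and $\|p_u(g/\eta)-\mu_u\|\le\Delta$ for all $g\in\{\pm1\}^N$. Adjacent vertices have $\|\mu_u-\mu_v\|\le\Delta$.
- **(b)** Adjacent vertices have $P_{u,s}\preceq_{3\eta,\delta}P_{v,s}$ for all $s\in\{0,1/\rho,\dots,1\}$.
- **(c)** Every nonempty vertex set whose values have diameter at most $\sigma\sqrt d/2$ contains a vertex with fewer than $\kappa$ neighbors in the set.

## 5 The Privacy Mechanism

The proofs for this section are in Appendix C.

**From Graphs to Datasets.** A record can be changed arbitrarily, whereas Lemma 3 protects only the edges of $G$. The next lemma encodes any graph robustly in a space of datasets. Its starting point is the $\mathbb Z/2$-homology cover used by Arzhantseva, Guentner and Špakula [1].

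**Lemma 4.** Let $G$ be a finite connected graph of maximum degree at most $N$, and let $R\ge1$ be an integer. There are $n=O(N^2R)$, a finite set $\mathcal X$, a function $c:\mathcal X^n\to\mathbb Z_{\ge0}$, a map $\pi$ from $\mathcal X^n$ to the vertices of $G$, and distributions $\omega_u$ on $\mathcal X^n$ such that:

- **(i)** Neighbors have $|c(D)-c(D')|\le1$. If also $c(D),c(D')\le R$, then $\pi(D)$ and $\pi(D')$ are within distance $5$ in $G$.
- **(ii)** $\omega_u$ is supported on datasets with $c(D)=0$ and $\pi(D)=u$.
- **(iii)** For adjacent $u,v$, some coupling of $\omega_u$ and $\omega_v$ is supported on neighbors.

**The Query.** Apply Lemma 4 to the graph of Lemma 3 with $R=2\rho$. Then $n\le d^5$. Write $\operatorname{clip}$ for projection onto $[0,1]$, and define
$$F(D)=\operatorname{clip}\big(1-c(D)/\rho\big)\,\mu_{\pi(D)}.$$

**The Mechanism.** With probability $d^{-3}$, $M(D)$ outputs a sample from $\mathcal N(0,2I_d)$. Otherwise it does the following.

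1. Draw an integer $\xi$ with probability proportional to $e^{-\eta|\xi|}$. Set $s=\operatorname{clip}\big(1-(c(D)+\xi)/\rho\big)$.
2. Draw an integer $t\ge0$ with probability $2^{-t-1}$, and take $t$ steps from $\pi(D)$. Each step picks a uniform label and crosses the edge with that label, if there is one. Let $u$ be the last vertex.
3. Output a sample from $P_{u,s}$.

The noisy distance in Step 1 is in the spirit of propose-test-release [6]. The walk and the rare Gaussian output bound the likelihood ratio, which we need because functions in $\mathcal H$ may be unbounded.

**Theorem 3.** $M$ satisfies item 1 of Theorem 2, and has error at most $5\Delta$ on $F$.

**Proof Ingredient: From Tests to Divergences.** The following lemma handles all the divergences at once.

**Lemma 5.** Suppose $P\preceq_{a,b}Q$, and $P\le BQ$ as measures, where $B\ge2e^a$. Then the $\mathcal H$-restricted KL divergence and the $\mathcal H$-restricted Rényi divergences of orders in $(1,\alpha]$ are at most $a+2e^abB^{\alpha-1}+\alpha\gamma$.

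## 6 A Lower Bound for Differential Privacy

By Lemma 3(c), the vertices for which a given answer is accurate span a sparse subgraph. Differential privacy requires their output distributions to overlap more than such a subgraph allows. This is the same kind of obstruction that prevents graphs of large girth from having property A [17].

**Theorem 4.** For every $(\epsilon',1/4)$-differentially private $M'$, some dataset $D$ has
$$\Pr\big[\|M'(D)-F(D)\|>\sigma\sqrt d/8\big]>1/2.$$

The proof is in Appendix D.

To obtain Theorem 2, run the construction for the class $\{y\mapsto h(y/(5\Delta)):h\in\mathcal H\}$, which has the same capacity as $\mathcal H$. Divide $F$ and $M$ by $5\Delta$. Theorem 3 gives items 1 and 2, and Theorem 4 with (1) gives item 3.

## 7 Conclusion

Restricting the adversary can improve Euclidean error by a factor $d^{1/2-o(1)}$. The exponent is optimal, and it is the same for linear adversaries as for any larger class of capacity $d^{o(\log d)}$. The example is also a warning: a mechanism can pass every audit drawn from such a class while being far more accurate than differential privacy permits.

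Two questions remain. Our bound gives nothing once the capacity reaches $d^{c\log d}$ for a suitable constant $c$, and we do not know whether adversaries of that size eliminate the gain. We also do not know whether short records and an efficient curator suffice, as a separation for computational differential privacy would require.

## References

1. G. Arzhantseva, E. Guentner and J. Špakula. Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.*, 2012. arXiv:1101.1993.
2. P. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: risk bounds and structural results. *JMLR*, 2002.
3. L. Bowen. Periodicity and circle packings of the hyperbolic plane. *Geom. Dedicata*, 2003.
4. M. Bun, Y.-H. Chen and S. Vadhan. Separating computational and statistical differential privacy in the client-server model. *TCC*, 2016.
5. K. Chaudhuri, J. Imola and A. Machanavajjhala. Capacity bounded differential privacy. *NeurIPS*, 2019. arXiv:1907.02159.
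6. C. Dwork and J. Lei. Differential privacy and robust statistics. *STOC*, 2009.
7. C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
8. G. Elek. On the limit of large girth graph sequences. *Combinatorica*, 2010.
9. P. Erdős and L. Lovász. Problems and results on 3-chromatic hypergraphs and some related questions, 1975. General form in N. Alon and J. Spencer, *The Probabilistic Method*, Lemma 5.1.1.
10. B. Ghazi, R. Ilango, P. Kamath, R. Kumar and P. Manurangsi. Towards separating computational and statistical differential privacy. *FOCS*, 2023. arXiv:2301.00104.
11. P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
12. A. Groce, J. Katz and A. Yerukhimovich. Limits of computational differential privacy in the client/server setting. *TCC*, 2011.
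13. I. Mironov. Rényi differential privacy. *CSF*, 2017.
14. I. Mironov, O. Pandey, O. Reingold and S. Vadhan. Computational differential privacy. *CRYPTO*, 2009.
15. R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
16. S. Warner. Randomized response: a survey technique for eliminating evasive answer bias. *JASA*, 1965.
17. R. Willett. Property A and graphs with large girth. *J. Topol. Anal.*, 2011.

## A The Ceiling

**Proof (of Theorem 1).** At order $2$ we have $f^*(u)=(u^2+1)/2$. Let $P,Q$ be the output laws on two neighbors, and let their means differ by $t\mathbf e$, where $\mathbf e$ is a unit vector. Under $Q$, the variance of $\langle\mathbf e,y\rangle$ is at most $E^2$. The affine function
$$h(y)=1+tE^{-2}\langle\mathbf e,\,y-\mathbb E_Qy\rangle$$
therefore gives $\mathcal D_f^{\mathcal H}(P,Q)\ge t^2/(2E^2)$. Hence $t^2\le(e^\epsilon-1)E^2\le2\epsilon E^2$.

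Now release $\mathbb E[M(D)]+\mathcal N(0,2E^2I_d)$. Its order-$2$ Rényi divergence on these neighbors is $t^2/(2E^2)\le\epsilon$. Its squared error is at most $E^2+2dE^2$. ∎

**Proof (of Corollary 1).** Theorem 1 gives the upper bound. It also shows that the denominator of the ratio is positive whenever the numerator is.

By Cauchy–Schwarz, $(2,\epsilon)$-Rényi privacy gives $P(A)\le\sqrt{e^\epsilon Q(A)}\le e^\epsilon Q(A)+1/4$. It therefore implies $(1,1/4)$-differential privacy. Theorem 2 with $\epsilon'=1$ gives $\operatorname{gain}(\mathcal H)\ge L/\sqrt2=d^{1/2-o(1)}$. ∎

## B Invisibility, Drift and the Finite Model

**Proof (of Lemma 1).** Write $\Pi=\Pi_{\theta,i}$, and condition on $\theta$ and $p^\circ=p-\Pi p$. Each of $p,p'$ then has the law of $p^\circ+\Pi\zeta$. Let $K(g,g')$ be the covariance of one coordinate of $\Pi\zeta$ at the points $g/\eta$ and $g'/\eta$.

*Step 1: $K$ is small at two independent randomized responses.* Expand $q\in\mathcal P$ about $\theta$:
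$$q(z)=\sum_Iq_I\prod_{j\in I}(z_j-\theta_j),\qquad q_I=\sum_{S\supseteq I}\hat q(S)\,\theta^{S\setminus I}.$$
If $q$ is in the range of $\Pi$, then $q_I=0$ for $|I|<r$. To see this, evaluate $q$ at $\theta$ flipped on $I$ and use induction on $|I|$.

Define a linear map $\Psi$ from $\mathcal P$ to $L^2$ of the law of $g$ by
$$(\Psi q)(g)=\sum_{|I|\ge r}q_I\prod_{j\in I}(g_j/\eta-\theta_j).$$
On the range of $\Pi$ we have $(\Psi q)(g)=q(g/\eta)$. So $K$ is the kernel of $\Psi\Pi\Psi^*$. The products in the sum are orthogonal, with squared norms at most $\eta^{-2k}$.

For $|I|\ge r$ and $j\le k$, a random $j$-subset of $[N]$ contains $I$ with probability at most $(k/N)^r$. Thus $\sum_{S\supseteq I,\,|S|\le k}\binom N{|S|}^{-1}\le k(k/N)^r$, and Cauchy–Schwarz gives
$$q_I^2\le k(k/N)^r\sum_{S\supseteq I}\binom N{|S|}\hat q(S)^2 .$$
Each $S$ has at most $2^k$ subsets, so $\|\Psi\|_{\rm op}^2\le k2^k\eta^{-2k}(k/N)^r$. Also $\Psi1=0$ and $\|\Psi z^S\|^2\le2^k\eta^{-2k}$. Summing over the normalized monomials gives $\|\Psi\|_{\rm HS}^2\le k2^k\eta^{-2k}$.

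For independent $g,g'$ we conclude that
$$\mathbb E\,K(g,g')^2=\|\Psi\Pi\Psi^*\|_{\rm HS}^2\le\|\Psi\|_{\rm op}^2\|\Psi\|_{\rm HS}^2\le e^{O(\ell)}(k/N)^r\le e^{-C_0r\ell/2}\le V^{-C_0/2}.\tag{2}$$

*Step 2: many samples do not reveal that they share a polynomial.* Let $\bar P$ be the conditional average of $P_{(\theta,p),s}$ over $p$. Put $m=\lceil V^{C_0/8}\rceil$. Draw one $p$, and then draw $Y_1,\dots,Y_m$ independently from $P_{(\theta,p),s}$. Compare this with using a fresh $p$ for each sample, which gives the law $\bar P^{\otimes m}$.

Given the randomized responses $g^{(1)},\dots,g^{(m)}$, both experiments are Gaussian, with equal means and independent output coordinates. In each coordinate the covariance matrices are
$$\Sigma=I+s^2\big(K(g^{(j)},g^{(j')})\big)_{j,j'}\quad\text{and}\quad\Sigma_0=\operatorname{diag}\Sigma .$$
Both dominate $I$. The sum of the two KL divergences in one coordinate is
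$$\tfrac12\operatorname{tr}\big((\Sigma-\Sigma_0)\Sigma_0^{-1}(\Sigma-\Sigma_0)\Sigma^{-1}\big)\le\tfrac12\|\Sigma-\Sigma_0\|_{\rm HS}^2 .$$
Sum over coordinates, average over the responses, and apply (2) and Pinsker's inequality. The two experiments are within total variation distance $\frac12m\sqrt d\,V^{-C_0/4}$.

*Step 3: uniform convergence.* Let $\hat P$ be the empirical law of the $Y_j$. Definition 2 gives
$$\mathbb E\operatorname{adv}(P_{(\theta,p),s},\hat P)\le\gamma^{-1}\sqrt{V/m}.$$
The statistic $\operatorname{adv}(\hat P,\bar P)$ lies in $[0,1]$. Step 2 and Definition 2, now applied to $\bar P$, give
$$\mathbb E\operatorname{adv}(\hat P,\bar P)\le\gamma^{-1}\sqrt{V/m}+\tfrac12m\sqrt d\,V^{-C_0/4}.$$
The same bounds hold for $p'$. Since $\gamma^{-1},d\le V$, the triangle inequality bounds the required expectation by
$$4V^{3/2-C_0/16}+2V^{1/2-C_0/8}\le V^{-C_0/20}.\qquad∎$$

**Proof (of Lemma 2).** Fix $\theta_0$. This fixes all the points $\theta_t$ and projections $\Pi_t$ along the word. The output coordinates evolve independently and identically, so consider one of them:
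$$p_t=(I-\Pi_t)p_{t-1}+\Pi_t\zeta_t.$$
The displacement $Z=p_T(\theta_T)-p_0(\theta_0)$ is a linear functional of the standard Gaussian $(p_0,\zeta_1,\dots,\zeta_T)$. Its variance is the squared norm of that functional.

Suppose $q_0=0,q_1,\dots,q_T\in\mathcal P$, with $q_t-q_{t-1}$ in the range of $\Pi_t$ for every $t$. Then $q_t=(I-\Pi_t)q_{t-1}+\Pi_tq_t$. The functional therefore takes the value $q_T(\theta_T)$ at $(0,q_1,\dots,q_T)$, and
$$\operatorname{Var}Z\ge\frac{q_T(\theta_T)^2}{\sum_t\|q_t\|_{\mathcal P}^2}.\tag{3}$$
We construct such a sequence that gains the constant $1$ in each block.

Let block $j$ run from $\theta^-$ to $\theta^+$. These points differ exactly on a set $B_j$ of size $\kappa$. Let $\phi_j(z)$ be the probability that $z$ agrees with $\theta^+$ on a majority of a random $k$-subset of $B_j$. This function on the cube has degree at most $k$. As $k=2r+1$, it equals $0$ within distance $r$ of $\theta^-$ and equals $1$ within distance $r$ of $\theta^+$. Hence $\phi_j$ is in the range of the block's first projection, and $1-\phi_j$ is in the range of its last. We may take
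$$q_t=j-1+\phi_j\quad\text{for }(j-1)\kappa<t<j\kappa,\qquad q_{j\kappa}=j .$$

It remains to bound the norms. Let $m_l$ be the common absolute value of the degree-$l$ Fourier coefficients of the $\{0,1\}$-valued majority on $k$ bits. By Parseval, $\sum_l\binom klm_l^2\le1$. For $S\subseteq B_j$ of size $l$ we have $|\hat\phi_j(S)|=m_l\binom kl/\binom\kappa l$, and all other coefficients vanish. The nonconstant part of $\phi_j$ has squared norm
$$\sum_{l=1}^k\binom klm_l^2\cdot\binom kl\frac{\binom Nl}{\binom\kappa l}\le2^k\Big(\frac N{\kappa-k}\Big)^k\le(4N/\kappa)^k.$$
The constant term of $q_t$ lies in $[0,J]$, and $J\le d$. So $\|q_t\|_{\mathcal P}^2\le2(4N/\kappa)^k$. Now (3) gives $\operatorname{Var}Z\ge J^2/\big(2T(4N/\kappa)^k\big)=\sigma^2$. ∎

**Proof (of Lemma 3).** Let $W$ be the free product of $N$ groups of order two. Its elements are the words over $[N]$ with no two consecutive letters equal, and the edges $\{w,wi\}$ form a tree. Put a random state $X_\emptyset$ at the root. Moving away from the root, generate $X_{wi}$ from $X_w$ by an independent move $i$. By reversibility, the law of this process is invariant under left multiplication by $W$.

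Call $(X_w)_{|w|\le T}$ the *pattern*, and write $X_\emptyset=(\theta,p)$ and $X_i=(\theta^i,p^{(i)})$. The pattern is *good* if:

- $\|p(\theta)\|<3d^{3/2}$, and $\|p(g/\eta)-p(\theta)\|<\Delta$ and $\|\mu(X_i)-p(\theta)\|<\Delta$ for all $g$ and $i$;
- $\operatorname{adv}(P_{(\theta,p),s},P_{(\theta,p^{(i)}),s})<\delta$ for all $i$ and all $s\in\{0,1/\rho,\dots,1\}$;
- $\|\mu(X_w)-p(\theta)\|>\sigma\sqrt d/2$ for every admissible $w$.

Given $\theta$, the vectors in the first item have i.i.d. centered Gaussian coordinates. Their variances are at most $2d^2$, $4k\eta^{-2k}$ and $4k$ respectively; for the last, note that $\mu(X_i)=p(\theta^i)$. Chernoff's bound shows that $\Pr[\chi_d^2\ge4d]$ and $\Pr[\chi_d^2\le d/4]$ are at most $e^{-0.3d}$. By Lemmas 1 and 2, the pattern is bad with probability at most
$$(1+2^N+N+N^T)\,e^{-0.3d}+N(\rho+1)V^{-C_0/20}/\delta<0.05 .$$
Here we used $N\le d^{1/100}$ and $N^T\le e^{d/4}$.

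Goodness is an open condition on the polynomials, because $P_{(\theta,p),s}$ is continuous in $p$ in total variation. Round every polynomial to one sufficiently large and fine finite grid. The process stays invariant, has finitely many patterns, and is good with probability above $0.9$.

For each letter $i$, let $W_i=\{w:|w|\le T,\ |iw|\le T\}$. For an assignment $\chi$ of states to $W_i$, put $\bar\chi(w)=\chi(iw)$. By invariance, the pattern restricts to $\chi$ and to $\bar\chi$ with equal probability. These are linear equations with integer coefficients in the pattern probabilities. They therefore have arbitrarily close rational solutions with the same support.

Clearing denominators gives a finite set $U$ and patterns $(\mathbf x_u)_{u\in U}$, at least $80\%$ of them good, in which each restriction $\chi$ occurs as often as $\bar\chi$. The two are distinct whenever they occur, since $\theta\ne\theta^i$. For each $i$, match the occurrences of $\chi$ with those of $\bar\chi$, and let $ui$ be the partner of $u$. Then $\mathbf x_{ui}(w)=\mathbf x_u(iw)$ for $|w|<T$. Put $x_u=\mathbf x_u(\emptyset)$. Induction on $|w|$ gives
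$$x_{uw}=\mathbf x_u(w)\qquad(|w|\le T).\tag{4}$$

The edges $\{u,ui\}$ form an $N$-regular graph, which is simple because $\theta_{ui}=\theta_u^i$. Deleting the bad vertices leaves at least $0.3N|U|$ edges. Some remaining component therefore has average degree at least $N/2$. Call it $G$.

Property (a) follows from goodness and (4). For (b), first replace $p_u$ by $p_v$ at additive cost $\delta$, and then replace $\theta_u$ by $\theta_v$ at multiplicative cost $e^{3\eta}$.

For (c), suppose that every vertex of a nonempty set has at least $\kappa$ neighbors in it. At each step, admissibility forbids at most $\kappa-1$ labels. So there is a walk inside the set whose word is admissible. By goodness and (4), the values at its endpoints are more than $\sigma\sqrt d/2$ apart. ∎

## C Analysis of the Mechanism

**Proof (of Lemma 4).** Take a finite connected cover $\tilde G$ of $G$ with girth above $100R$. One exists because the fundamental group of $G$ is free, and hence residually finite. All distances below are in $\tilde G$.

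*Coloring.* Put $n=256N^2\cdot17R$. We color the edges of $\tilde G$ with $n$ colors so that every path of length $t\le17R$ has at least $t/2$ colors.

Under a uniform random coloring, a given path fails only if more than $t/2$ of its edges repeat an earlier color. This has probability at most $2^t(17R/n)^{t/2}=(8N)^{-t}$. Give this event the weight $(4N)^{-t}$. The local lemma [9] says that all events can be avoided if each has probability at most its weight times $\prod(1-\text{weight})$, the product being over the events on which it depends.

An edge lies on at most $tN^{t-1}$ paths of length $t$. The events involving it thus have total weight at most $\sum_tt4^{-t}<1/2$. For a path of length $t$ the product is therefore at least $2^{-t}$, and the condition holds.

*Datasets.* A record is a bit string indexed by the edges of $\tilde G$. A dataset *selects* an edge $e$ of color $j$ if bit $e$ of record $j$ is $1$. Fix a vertex $o$. Let $Z_v$ be the set of datasets whose selected edges have $\{o\}\triangle\{v\}$ as their set of odd-degree vertices. These sets are nonempty and disjoint. Let $c_D(v)$ be the number of records that must be changed to bring $D$ into $Z_v$, and put $c(D)=\min_vc_D(v)$. Both quantities change by at most $1$ between neighbors. We claim that
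$$\operatorname{dist}(u,v)\le2\big(c_D(u)+c_D(v)\big)\quad\text{whenever }c_D(u)+c_D(v)\le8R.\tag{5}$$

Indeed, let $u\ne v$ and $j=c_D(u)+c_D(v)$. Take the datasets in $Z_u$ and $Z_v$ nearest to $D$. The symmetric difference of their edge sets uses at most $j$ colors, and its odd-degree vertices are $u$ and $v$. It contains a path from $u$ to $v$. If that path had $2j+1$ or more edges, its first $2j+1$ edges would use more than $j$ colors. This proves (5).

*Decoding.* If $c(D)>R$, define $\pi(D)$ arbitrarily. Otherwise put
$$\Phi_D(z)=\max\{\operatorname{dist}(z,v)-4c_D(v):c_D(v)\le4R\}.$$
Choose a vertex $z_D$ minimizing $\Phi_D$, and let $\pi(D)$ be its image in $G$.

Let $v_D$ attain $c(D)$. By (5), each $v$ in the maximum is within distance $10R$ of $v_D$, and
$$\operatorname{dist}(z,v)-4c_D(v)\le\operatorname{dist}(z,v_D)+2c(D)-2c_D(v).$$
Comparing with the term $v=v_D$ shows that every maximizer has $c_D(v)\le3c(D)$. The same inequality gives $\Phi_D(v_D)\le0$. Since $\Phi_D(z_D)\ge\operatorname{dist}(z_D,v_D)-4R$, we get $\operatorname{dist}(z_D,v_D)\le4R$.

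Let $D'$ be a neighbor with $c(D')\le R$. A maximizer for one dataset has cost at most $3R+1\le4R$ for the other. Hence $|\Phi_D-\Phi_{D'}|\le4$ everywhere. By (5), $\operatorname{dist}(v_D,v_{D'})\le6R$. Thus $z_D$, $z_{D'}$ and all vertices in both maxima lie within distance $16R$ of $v_D$. By the girth bound, this ball is a tree whose distances agree with those of $\tilde G$.

For $z$ in this tree,
$$\Phi_D(z)\ge\Phi_D(z_D)+\operatorname{dist}(z,z_D)-1.\tag{6}$$
To see this for $z\ne z_D$, let $z_1$ follow $z_D$ on the path to $z$, and let $v$ attain $\Phi_D(z_1)$. If $v$ were closer to $z_1$ than to $z_D$, then $\Phi_D(z_D)>\Phi_D(z_1)$, which is impossible. So the path from $v$ to $z$ passes through $z_1$. This gives $\Phi_D(z)\ge\Phi_D(z_1)+\operatorname{dist}(z,z_1)$, and (6) follows.

Add (6) at $z=z_{D'}$ to its analogue for $D'$ at $z=z_D$. We get $2(\operatorname{dist}(z_D,z_{D'})-1)\le8$, which proves (i).

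*Distributions.* To sample from $\omega_u$, choose a uniform lift $\tilde u$ of $u$ and then a uniform $D\in Z_{\tilde u}$. For such $D$, every maximizer has cost zero, so $\Phi_D=\operatorname{dist}(\cdot,\tilde u)$. This proves (ii).

The lifts of an edge $uv$ perfectly match the lifts of $u$ with those of $v$. For a lifted edge $\tilde u\tilde v$, toggling the bit that selects it is a bijection $Z_{\tilde u}\to Z_{\tilde v}$ that changes one record. This proves (iii). ∎

**Proof (of Lemma 5).** Let $\psi(x)=\min\{Bx,\ e^a(x+b),\ 1\}$ on $[0,1]$. Its derivative $\psi'$ is a probability density. The test $h_{t,t+\gamma}/\gamma$ lies between the indicators of $\{h>t+\gamma\}$ and $\{h>t\}$. The two hypotheses therefore give
$$P(h-\gamma>t)\le\psi\big(Q(h>t)\big)\quad\text{for all }t.$$

Let $h^\downarrow$ be the nonincreasing function on $(0,1)$ whose law under Lebesgue measure is the law of $h$ under $Q$. The right side above is the probability of $\{h^\downarrow>t\}$ under the density $\psi'$. Stochastic domination and the Fenchel–Young inequality give
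$$\mathbb E_Ph-\gamma\le\int_0^1h^\downarrow\psi'\le\mathbb E_Qf^*(h)+\int_0^1f(\psi').$$
Hence $\mathcal D_f^{\mathcal H}(P,Q)\le\gamma+\int f(\psi')$.

Let $R_\beta$ be the ordinary Rényi divergence of order $\beta$ of $\psi'$ from the uniform density, with $R_1$ the KL divergence. The restricted KL divergence is at most $R_1+\gamma$. Since $\int(\psi')^\beta\ge1$, the restricted Rényi divergence of order $\beta$ is at most
$$\frac1{\beta-1}\ln\Big(\int(\psi')^\beta+\beta(\beta-1)\gamma\Big)\le R_\beta+\beta\gamma.$$
As $R_\beta$ is nondecreasing in $\beta$, it remains to bound $R_\alpha$.

The slope $\psi'$ equals $B$ on an interval of length at most $e^ab/(B-e^a)\le2e^ab/B$, and is at most $e^a$ elsewhere. So $\int(\psi')^\alpha\le e^{a(\alpha-1)}+2e^abB^{\alpha-1}$. Since $\alpha\ge2$, this gives $R_\alpha\le a+2e^abB^{\alpha-1}$. ∎

**Proof (of Theorem 3).** *Error.* In the main branch, $M(D)-F(D)$ equals
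$$s\big(p_u(g/\eta)-\mu_u\big)+s\big(\mu_u-\mu_{\pi(D)}\big)+\big(s\mu_{\pi(D)}-F(D)\big)+\mathcal N(0,I_d).$$
We have $\mathbb Et^2=3$ and $\mathbb E\xi^2\le2/\eta^2$. By Lemma 3(a), the root mean square norm is at most
$$\Delta+\sqrt3\,\Delta+\frac{3\sqrt2\,d^{3/2}}{\eta\rho}+\sqrt d\le4\Delta.$$
The other branch adds at most $d^{-3}(9d^3+2d)\le11$ to the squared error. The total error is at most $5\Delta$.

*Privacy.* Put $B=2(2N)^5$. We show that the output laws on any two neighbors satisfy
$$M(D)\preceq_{23\eta,\,8\delta}M(D')\quad\text{and}\quad M(D)\le B\cdot M(D').\tag{7}$$

First suppose $c(D),c(D')\le2\rho$. Let $\tilde P_{u,s}$ be the output law of Steps 2 and 3 when the walk starts at $u$. For a vertex $w$ within distance $t$ of $u$, Lemma 3(b) gives $P_{w,s}\preceq_{3\eta t,\,\delta t}P_{u,s}$, and likewise in the other direction. Since $\eta\le1/100$, the length of the walk satisfies
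$$\mathbb Et=1,\qquad\mathbb Ee^{3\eta t}=\frac1{2-e^{3\eta}}\le e^{4\eta},\qquad\mathbb E\big[te^{3\eta t}\big]\le2,\qquad\mathbb Ee^{-3\eta t}\ge e^{-3\eta}.$$
Averaging gives $\tilde P_{u,s}\preceq_{4\eta,2\delta}P_{u,s}$ and $P_{u,s}\preceq_{3\eta,\delta}\tilde P_{u,s}$.

For adjacent $u,v$ we also have $\tilde P_{v,s}\ge\tilde P_{u,s}/(2N)$. This is because a walk from $v$ first steps to $u$ with probability $1/(2N)$, and its remaining length has the original distribution. So for $u,v$ within distance $5$,
$$\tilde P_{u,s}\preceq_{22\eta,8\delta}\tilde P_{v,s}\quad\text{and}\quad\tilde P_{u,s}\le(2N)^5\tilde P_{v,s}.$$
By Lemma 4(i), this applies to $\pi(D)$ and $\pi(D')$, and the two laws of $s$ are within a factor $e^\eta$. Mixing over $s$ and adding the common Gaussian branch proves (7).

Otherwise $c(D),c(D')\ge2\rho$. On both datasets, $s=0$ except with probability at most $e^{-\eta\rho}$, and $P_{u,0}=\mathcal N(0,I_d)$ for every $u$. Take densities with respect to $\mathcal N(0,2I_d)$. Each $P_{u,s}$ is a mixture of laws $\mathcal N(y,I_d)$ with $\|y\|\le4d^{3/2}$. Such a law has density at most $2^{d/2}e^{\|y\|^2/2}\le e^{9d^3}$.

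The densities of $M(D)$ and $M(D')$ thus differ everywhere by at most $2e^{9d^3-\eta\rho}\le\eta d^{-3}$. Both are at least $d^{-3}$. So $M(D)\le(1+\eta)M(D')$, which again gives (7).

Finally, $B\le V$ and $\delta=V^{-\alpha-2}$. Lemma 5 bounds each restricted divergence by $0.23\epsilon+32V^{-3}+\epsilon/4\le\epsilon$. A $\{0,1\}$-valued $h$ equals the test $h_{0,\gamma}/\gamma$, so (7) also gives the last claim of item 1. ∎

## D The Lower Bound

**Proof (of Theorem 4).** Put $L_0=\sigma\sqrt d/8$, which is at least $\Delta$ by (1). Suppose that on every dataset, $M'$ lands within distance $L_0$ of $F$ with probability at least $1/2$.

For each vertex $u$ of $G$, let $q_u$ be the density of $M'(D)$ when $D\sim\omega_u$, with respect to a common dominating measure. Let $A_u$ be the closed ball of radius $L_0$ about $\mu_u$. By Lemma 4(ii), $\int_{A_u}q_u\ge1/2$. For adjacent $u,v$, Lemma 4(iii) and differential privacy give $\int(q_u-e^{\epsilon'}q_v)_+\le1/4$. Therefore
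$$\int_{A_u}\min(q_u,q_v)\ge e^{-\epsilon'}\int_{A_u}\min(q_u,e^{\epsilon'}q_v)\ge e^{-\epsilon'}/4.\tag{8}$$

For $y\in\mathbb R^d$, let $S_y=\{u:\|y-\mu_u\|\le2L_0\}$. If $y\in A_u$, then $u$ and all its neighbors lie in $S_y$, by Lemma 3(a). The values on $S_y$ have diameter at most $\sigma\sqrt d/2$. By Lemma 3(c), we can remove the vertices of $S_y$ one at a time, each having fewer than $\kappa$ remaining neighbors. Charging each edge to the endpoint removed first gives
$$\sum_{\text{edges }uv\subseteq S_y}\min\big(q_u(y),q_v(y)\big)\le\kappa\sum_uq_u(y).$$

Integrate over $y$. If $G$ has $|G|$ vertices, the right side becomes $\kappa|G|$. There are at least $N|G|/4$ edges, so by (8) the left side becomes at least $N|G|e^{-\epsilon'}/16$. This contradicts $\kappa\le Ne^{-\epsilon'}/32$. ∎
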